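# Feedback synthesis and zero-noise selection of open-loop equilibria for time-inconsistent problems with quadratic control cost

Claude

*Autonomous unpublished manuscript*

**Abstract:** The open-loop equilibria of a deterministic time-inconsistent control problem solve a Pontryagin system, and without convexity there may be many of them. We ask whether equilibria can be generated by a single state feedback, and whether vanishing noise selects among them. We consider the system $\dot Y=u$ on an arbitrary finite horizon, with a $C^3$ discount function, a quadratic control cost, and possibly nonconvex state costs with bounded Lipschitz gradients. For a scalar state, each property holds for all such costs if and only if a memory kernel computed from the discount function is nonnegative and nonincreasing. Generalized hyperbolic discounting satisfies this condition. Under it, the selected equilibrium is unique at each initial time for all but countably many initial states. It is stable in the data and optimal for a uniquely corrected time-consistent problem. In dimension two or more, an equilibrium feedback exists for all such costs if and only if the discounting is time consistent.

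**Keywords:** time inconsistency; open-loop equilibrium; feedback synthesis; equilibrium selection; vanishing noise; hyperbolic discounting

## 1. Introduction

In classical optimal control, the maximum principle produces extremals and the value function chooses among them. The chosen extremals fit together into a state feedback, and they are the limits of optimal controls under small noise. Under time inconsistency a maximum principle survives, but there is no common objective with which to make the choice. This paper studies what can replace it.

Since Strotz [1], time-inconsistent problems have been treated as games between successive selves. Closed-loop equilibria, in which later selves react to a deviation, were developed by Ekeland and Lazrak [2], Yong [3], and Björk, Khapko and Murgoci [4, 5]. In particular, [4] associates with a given closed-loop equilibrium a time-consistent problem for which it is optimal. Cai et al. [6] solved the deterministic linear quadratic (LQ) case. Recent work includes an existence theory by entropy regularization [7] and a study of degenerate equilibrium HJB equations [8], where uniqueness is related to the minimizers of an auxiliary control problem.

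Open-loop equilibria obey different equations. They were introduced by Hu, Jin and Zhou [9, 10], who proved existence and uniqueness for scalar LQ problems. For nonlinear problems, Hamaguchi [11] proved well-posedness on short horizons and Alia [12] gave a PDE approach. Our starting point is the deterministic theory of Ji [13]. He characterized the equilibria of nonlinear problems by a Pontryagin system, with no convexity assumption. In the LQ case he represented an equilibrium by a state feedback, provided that a nonlocal Riccati equation is solvable.

These two results suggest a problem. Even for time-consistent costs, the characterization in [13] accepts every extremal, so a selection principle is needed. Moreover, replacing the tail of an equilibrium by another equilibrium changes the incentives of the earlier selves. Hence it is not clear that the equilibria of a nonlinear problem can be assembled into any feedback.

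We settle both questions for the system $\dot Y=u$ with a discounted cost that is quadratic in the control. The state costs are arbitrary functions with bounded Lipschitz gradients, and the horizon is any finite number. The answer depends on a monotonicity condition $[M]$ on the discount function.

- For a scalar state, $[M]$ implies that exactly one Lipschitz correction of the state cost gives a time-consistent problem whose optimal trajectories are all equilibria. These trajectories follow one feedback and are stable in the data. Equilibrium trajectories with noise of size $\varepsilon$ converge to them, at rate $\sqrt\varepsilon$ after averaging over time and initial states (Theorem 4.2).
- If $[M]$ fails, there is a scalar problem with no equilibrium feedback. For an interval of initial states its equilibrium is unique, but the noisy equilibria do not converge to it (Proposition 5.2).
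- In dimension at least two, every time-inconsistent discount function admits a problem with no equilibrium feedback (Proposition 5.3).

Selection by noise has precedents in other games. Frankel and Pauzner [14] obtained it in a coordination game by a translation argument. Delarue and Foguen Tchuendom [15] obtained it in a mean field game that reduces to Burgers' equation. Graber and Mészáros [16] showed that entropy solutions need not select mean field equilibria. In our problem, the corresponding conservation law has a source that depends on the whole future flow of its own solution. We control this source by combining the lattice argument of Topkis [17] with a quantitative sliding argument in the spirit of [14, 18].

Section 2 formulates the problem, and Section 3 describes equilibria with and without noise. Section 4 proves the selection theorem. Section 5 proves the converse results and the classification. Section 6 treats hyperbolic discounting.

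## 2. Problem setting

Let $T>0$ and $D[0,T]=\{(t,s):0\le t\le s\le T\}$. Let $W$ be a Brownian motion with respect to a filtration $(\mathcal F_r)$ satisfying the usual conditions, and write $\mathbb E_r=\mathbb E[\,\cdot\mid\mathcal F_r]$. For $\varepsilon\in[0,1]$ and $(t,x)\in[0,T)\times\mathbb R^n$, consider

$$dY(s)=u(s)\,ds+\varepsilon\sigma(s)\,dW(s),\qquad Y(t)=x. \tag{2.1}$$

Controls are bounded and progressively measurable. When $\varepsilon=0$ they are deterministic. The cost seen at time $r$ is

$$K(r,Y(r);u)=\mathbb E_r\Big[\int_r^T\lambda(r,s)\Big(\tfrac12|u(s)|^2+f(s,Y(s))\Big)ds+\lambda(r,T)g(Y(T))\Big]. \tag{2.2}$$

We call this **Problem (TIP)$_\varepsilon$**, and write (TIP) when $\varepsilon=0$. Our assumptions are as follows.

$[H]$ 1) The function $\lambda\in C^3(D[0,T])$ is positive, $\lambda(t,t)=1$, and $\sigma\in C([0,T])$ is positive.

2) The functions $f$ and $g$ are continuous and differentiable in $y$. Their gradients $F=f_y$ and $G=g_y$ are continuous, bounded by a constant $L$, and $L$-Lipschitz in $y$.

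**Definition 2.1.** [9, 13] A control $\bar u$ with trajectory $\bar Y$ is an *equilibrium control* for $(t,x)$ if

$$\liminf_{j\to\infty}\frac{K(r,\bar Y(r);u^{h_j,r,v})-K(r,\bar Y(r);\bar u)}{h_j}\ge0\quad\text{a.s.}$$

for a.e. $r\in[t,T)$, every sequence $h_j\searrow0$, and every bounded $\mathcal F_r$-measurable $v$ (constant if $\varepsilon=0$). Here $u^{h,r,v}$ equals $v$ on $(r,r+h]$ and $\bar u$ elsewhere. We call $\bar Y$ an *equilibrium trajectory*.

**Definition 2.2.** A Borel map $a:[0,T]\times\mathbb R^n\to\mathbb R^n$ is an *equilibrium feedback* if, for every $(t,x)$, Problem (TIP) has an equilibrium trajectory with $\dot Y(s)=a(s,Y(s))$ for a.e. $s\in[t,T]$.

Deviations in this definition are still open-loop, as in [13, Corollary 4.3].

Put $\rho(t)=\lambda_t(t,t)$ and $w(t)=\exp(-\int_0^t\rho)$, where $\lambda_t$ is the derivative in the first variable. Let $Q(s,y)$ be Borel and uniformly Lipschitz in $y$, with $Q(s,0)=0$. On $H^1([t,T];\mathbb R^n)$ define the time-consistent functional

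$$\mathcal A^Q_t(Y)=\int_t^Tw(s)\Big[\tfrac12|\dot Y|^2+f(s,Y)-Q(s,Y)\Big]ds+w(T)g(Y(T)). \tag{2.3}$$

Let $V^Q(t,x)$ be its minimum subject to $Y(t)=x$. The minimum is attained, by the direct method. The *excess* of a path on $[t,T]$ is

$$\Delta^Q(Y)=\mathcal A_t^Q(Y)-V^Q(t,Y(t)).$$

**Definition 2.3.** Such a function $Q$ is a *corrector* if, for every $(t,x)$, every minimizer of (2.3) is an equilibrium trajectory of Problem (TIP).

The *memory kernel* $\kappa$ of $\lambda$ is defined by

$$\lambda_t(t,s)=\rho(t)\lambda(t,s)-\int_t^s\kappa(t,r)\lambda(r,s)\,dr. \tag{2.4}$$

Differentiation in $s$ gives the equivalent Volterra equation

$$\kappa(t,s)=\rho(t)\lambda_s(t,s)-\lambda_{ts}(t,s)-\int_t^s\kappa(t,r)\lambda_s(r,s)\,dr. \tag{2.5}$$

Thus $\kappa$ exists and is unique, and $\kappa$ and $\kappa_s$ are continuous. By (2.4), $\kappa\equiv0$ exactly when $\lambda$ is *time consistent*, that is, when $\lambda(t,s)=\lambda(t,r)\lambda(r,s)$ for $t\le r\le s$. Our key condition is the following.

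$[M]$ For every $t$, the function $\kappa(t,\cdot)$ is nonnegative and nonincreasing on $[t,T]$.

Integration by parts gives

$$m_t(Y):=\int_t^T\kappa(t,r)\dot Y(r)\,dr=\int_{(t,T]}\big(Y(r)-Y(t)\big)\,\nu_t(dr), \tag{2.6}$$

where $\nu_t(dr)=-\partial_r\kappa(t,r)\,dr+\kappa(t,T)\delta_T(dr)$. So $[M]$ says that all the measures $\nu_t$ are nonnegative.

In Sections 3 and 4, $C$ denotes a constant that depends only on $T,\lambda,\sigma,L$. The constant $C_\varepsilon$ may also depend on $\varepsilon$.

## 3. Equilibrium control

This section does not use $[M]$. For a continuous path $Y$, put

$$\Theta_r(Y)=\int_r^T\lambda(r,s)F(s,Y(s))\,ds+\lambda(r,T)G(Y(T)).$$

Then $|\Theta_r|\le C_0:=L(1+T)\max\lambda$. By (2.4) and Fubini's theorem,

$$\frac{d}{dt}\big(w(t)\Theta_t\big)=-w(t)\Big[F(t,Y(t))+\int_t^T\kappa(t,r)\Theta_r\,dr\Big],\qquad\Theta_T=G(Y(T)). \tag{3.1}$$

The first proposition is the characterization of [10, 13] in our setting. We include its short proof.

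**Proposition 3.1.** Let $[H]$ hold. Then $\bar u$ is an equilibrium control if and only if $\bar u(r)=-\mathbb E_r\Theta_r(\bar Y)$ almost everywhere.

*Proof.* Put $p(s)=\bar u(s)+\mathbb E_s\Theta_s(\bar Y)$. A spike of length $h$ changes the trajectory by $O(h)$. By Taylor's formula and Fubini's theorem, it changes the cost by

$$\mathbb E_r\int_r^{r+h}\Big[\tfrac12|v-\bar u(s)|^2+\langle p(s),v-\bar u(s)\rangle\Big]ds+O(h^2).$$

If $p=0$, the equilibrium inequality therefore holds at every $r<T$.

Conversely, let $r$ be a Lebesgue point of $(\bar u,p)$ in mean square at which the inequality holds. Take $v=\bar u(r)-p(r)$. The difference quotients are bounded, so Fatou's lemma gives $-\frac12\mathbb E|p(r)|^2\ge0$. Hence $p=0$. $\square$

**Proposition 3.2.** Let $[H]$ hold and $\varepsilon=0$. Then:

1) The equilibrium trajectories are the $C^2$ solutions of

$$\mathcal LY(s):=\ddot Y(s)-\rho(s)\dot Y(s)+m_s(Y)=F(s,Y(s)),\qquad\dot Y(T)=-G(Y(T)). \tag{3.2}$$

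2) For each $\xi\in\mathbb R^n$ there is exactly one solution $Y(\cdot;\xi)$ on $[0,T]$ with $Y(T;\xi)=\xi$. Every equilibrium trajectory is a restriction of one of these, and $|Y(s;\xi)-\xi|\le C_0T$. The map $(s,\xi)\mapsto(Y,\dot Y)(s;\xi)$ is Lipschitz. It is $C^1$ if $F_y$ and $G_y$ exist and are continuous.

3) If $Q$ is a corrector, then the set

$$\mathcal M^Q=\{(t,\xi):Y(\cdot;\xi)\text{ minimizes }\mathcal A^Q_t\text{ from }(t,Y(t;\xi))\}$$

is closed, and all minimizers follow one equilibrium feedback.

*Proof.* For a fixed path $Y$, (3.1) is a linear backward Volterra equation, and $\Theta$ is its only solution. Thus (3.2) is equivalent to $\dot Y=-\Theta(Y)$. This proves 1).

Put $\Lambda(t,s)=\int_t^s\lambda(r,s)\,dr$. The equation $\dot Y=-\Theta(Y)$ with $Y(T)=\xi$ reads

$$Y(t)=\xi+\Lambda(t,T)G(\xi)+\int_t^T\Lambda(t,s)F(s,Y(s))\,ds. \tag{3.3}$$

Picard iteration and Gronwall's inequality give 2).

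The set $\mathcal M^Q$ is defined by the closed conditions

$$\mathcal A_t^Q(Y(\cdot;\xi))\le\mathcal A_t^Q\big(Y(\cdot;\xi)+\varphi-\varphi(t)\big),\qquad\varphi\in H^1([0,T];\mathbb R^n).$$

Hence the nonempty, uniformly bounded sets $\{\dot Y(t;\xi):(t,\xi)\in\mathcal M^Q,\ Y(t;\xi)=x\}$ have a closed graph in $(t,x)$. Their lexicographic maximum $a(t,x)$ is therefore Borel.

Let $Y$ be a minimizer on $[t,T]$, and let $t<s<T$. Replace its tail by any minimizer from $(s,Y(s))$. The result is again a minimizer, so it is $C^1$. Thus all minimizers from $(s,Y(s))$ have initial velocity $\dot Y(s)$, and $\dot Y(s)=a(s,Y(s))$. $\square$

For the rest of this section, let $n=1$ and $\varepsilon>0$. For bounded Borel $a$, the equation

$$dX=a(s,X)\,ds+\varepsilon\sigma(s)\,dW,\qquad X(t)=x, \tag{3.4}$$

has a pathwise unique strong solution $X^{t,x}$, which is a Markov process [19].

We use the following consequence of Girsanov's theorem. Suppose that two drifts, bounded by $C_0+1$, differ by at most $b(s)$ at time $s$, where $b$ is deterministic. The density $\mathcal E$ that changes one into the other on $[r,T]$ satisfies

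$$\mathbb E_r(\mathcal E-1)^2\le C_\varepsilon\int_r^Tb(s)^2\,ds. \tag{3.5}$$

Indeed, we may assume $b\le2C_0+2$, and $\mathbb E_r\mathcal E^2\le\exp\int_r^Tb^2(\varepsilon\sigma)^{-2}ds$.

**Proposition 3.3.** Let $[H]$ hold, $n=1$ and $\varepsilon>0$. Then:

1) There is exactly one bounded continuous $a^\varepsilon$ such that $a^\varepsilon(t,x)=-\mathbb E\,\Theta_t(X^{t,x})$, where $X^{t,x}$ solves (3.4) with $a=a^\varepsilon$.

2) If a control $u$ with trajectory $Y$ satisfies $|u(r)+\mathbb E_r\Theta_r(Y)|\le\gamma\le1$ a.e., then $|u(r)-a^\varepsilon(r,Y(r))|\le C_\varepsilon\gamma$ a.e.

In particular, $u^\varepsilon(s)=a^\varepsilon(s,X^{t,x}(s))$ is the unique equilibrium control of Problem (TIP)$_\varepsilon$. Statements 1) and 2) remain true if $F$ is only bounded and continuous.

*Proof.* For continuous $a$ with $|a|\le C_0$, put $\mathcal Ta(t,x)=-\mathbb E\,\Theta_t(X^{t,x})$. Then $|\mathcal Ta|\le C_0$. Girsanov's formula relative to the driftless process, together with dominated convergence, shows that $\mathcal Ta$ is continuous. By (3.5),

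$$\|(\mathcal Ta-\mathcal T\tilde a)(t,\cdot)\|_\infty^2\le C_\varepsilon\int_t^T\|(a-\tilde a)(s,\cdot)\|_\infty^2\,ds.$$

So an iterate of $\mathcal T$ is a contraction, which proves 1).

For 2), let $b(r)$ be the essential supremum of $|u(r)-a^\varepsilon(r,Y(r))|$. Change the drift of $Y$ on $[r,T]$ to $a^\varepsilon(s,Y(s))$. By uniqueness in law for (3.4), the conditional mean of $\Theta_r(Y)$ under the new measure is $-a^\varepsilon(r,Y(r))$. Therefore (3.5) gives

$$b(r)\le\gamma+C_\varepsilon\Big(\int_r^Tb^2\,ds\Big)^{1/2}\quad\text{for a.e. }r.$$

Squaring and applying Gronwall's inequality proves 2).

The control $u^\varepsilon$ is an equilibrium by the Markov property and Proposition 3.1. It is unique by 2) with $\gamma=0$. $\square$

From now on, $X^\varepsilon$ is the equilibrium trajectory from $(t,x)$. Define

$$Z^\varepsilon(s)=x+\int_t^su^\varepsilon\,dr,\qquad q^\varepsilon(t,x)=\mathbb E\,m_t(Z^\varepsilon),\qquad Q^\varepsilon(t,y)=\int_0^yq^\varepsilon(t,z)\,dz.$$

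Then $|q^\varepsilon|\le C$, and $q^\varepsilon$ is continuous for the same reason as $\mathcal Ta$.

**Proposition 3.4.** Let $[H]$ hold, $n=1$ and $\varepsilon>0$. Then $\mathbb E\,\Delta^{Q^\varepsilon}(Z^\varepsilon)\le C\varepsilon$ for every $(t,x)$.

*Proof.* Define $\hat\Theta$ like $\Theta$, but with the discount function $w(s)/w(r)$ and the gradient $F-q^\varepsilon$. The Markov property gives

$$\mathbb E\int_s^T\kappa(s,r)\Theta_r(X^\varepsilon)\,dr=-\mathbb E\,q^\varepsilon(s,X^\varepsilon(s)).$$

Integrating (3.1) and taking expectations, we obtain $a^\varepsilon(t,x)=-\mathbb E\,\hat\Theta_t(X^\varepsilon)$. Hence $a^\varepsilon$ is also the function that Proposition 3.3 associates with $\hat\Theta$.

We claim that $u^\varepsilon$ minimizes

$$\mathcal J(u)=\mathbb E\Big[\int_t^Tw\big(\tfrac12u^2+(f-Q^\varepsilon)(s,Y)\big)ds+w(T)g(Y(T))\Big]$$

among bounded controls. Fix $R\ge\sup|\hat\Theta|$. The controls with $|u|\le R$ form a complete metric space for the norm $\|u\|_1=\mathbb E\int|u|\,ds$. On this space $\mathcal J$ is continuous and bounded below. For $\gamma>0$, Ekeland's principle [20] gives $u_\gamma$ in this space such that

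$$\mathcal J(u_\gamma)\le\inf_{|u|\le R}\mathcal J(u)+\gamma,\qquad\mathcal J(u)\ge\mathcal J(u_\gamma)-\gamma\|u-u_\gamma\|_1\quad\text{for }|u|\le R.$$

Let $Y_\gamma$ be its trajectory, and put $p(s)=u_\gamma(s)+\mathbb E_s\hat\Theta_s(Y_\gamma)$. For any progressive set $B$ and $0<h<1$, the control $u_\gamma-hp1_B$ is bounded by $R$. Letting $h\searrow0$ gives

$$\mathbb E\int_t^T1_B\,(wp^2-\gamma|p|)\,ds\le0.$$

Thus $w|p|\le\gamma$ a.e. For small $\gamma$, Proposition 3.3 now gives $|u_\gamma-a^\varepsilon(\cdot,Y_\gamma)|\le C_\varepsilon\gamma$. By (3.5) and the Cauchy–Schwarz inequality, $\mathcal J(u_\gamma)\to\mathcal J(u^\varepsilon)$ as $\gamma\to0$. Since $R$ can be arbitrarily large, the claim follows.

The functions $f-Q^\varepsilon$ and $g$ are Lipschitz in $y$, uniformly in $\varepsilon$. Hence

$$\Big|\mathcal J(u)-\mathbb E\,\mathcal A_t^{Q^\varepsilon}\Big(x+\int_t^\cdot u\,dr\Big)\Big|\le C\varepsilon$$

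for every control $u$. Comparing $u^\varepsilon$ with bounded deterministic controls, which are dense in $L^2$, completes the proof. $\square$

## 4. Selection of the equilibrium

In this section $n=1$. For a bounded Borel function $q$, write $Q(s,y)=\int_0^yq(s,z)\,dz$. We say that $q$ is *$\alpha$-consistent* for $(f,g)$ if, for every $(t,x)$ with $t<T$, there is a random $H^1$ path $Z$ such that

$$Z(t)=x,\qquad q(t,x)=\mathbb E\,m_t(Z),\qquad\mathbb E\,\Delta^Q(Z)\le\alpha. \tag{4.1}$$

By Proposition 3.4, $q^\varepsilon$ is $C\varepsilon$-consistent.

Assume $[M]$. Let $\mu$ be Lebesgue measure plus $\delta_T$, and let $w_0=\min w$. Fix $k\ge1$ such that $\nu_t\le k\mu$ and $\nu_t((t,T])\le k$ for all $t$. Fix $N\ge L+2$ such that $N(N+\rho)\ge L+k+3$ on $[0,T]$. For $\eta>0$, put

$$\zeta_\eta(s)=\eta\,e^{N(T-s)}.$$

The next comparison result yields existence, uniqueness, stability and the rate of convergence.

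**Proposition 4.1.** Let $[M]$ hold, and let $(f,g)$ and $(\tilde f,\tilde g)$ satisfy $[H]$ with the same $L$. Let $q$ and $\tilde q$ be $\alpha$-consistent for these data, with excesses $\Delta$ and $\tilde\Delta$. Put $d=\|F-\tilde F\|_\infty+\|G-\tilde G\|_\infty$. If $\eta>0$ and $\eta\ge d+2(k\alpha/w_0)^{1/2}$, then

$$q(t,x)\le\tilde q\big(t,x+\zeta_\eta(t)\big)+(k+1)\zeta_\eta(t)\qquad\text{for all }t<T,\ x\in\mathbb R. \tag{4.2}$$

Moreover, all paths $Y,\tilde Y\in H^1([t,T])$ with $\tilde Y(t)=Y(t)+\zeta_\eta(t)$ satisfy

$$w_0\eta\int_{[t,T]}(Y-\tilde Y+\zeta_\eta)^+\,d\mu\le\Delta(Y)+\tilde\Delta(\tilde Y). \tag{4.3}$$

*Proof.* **Step 1. For $\eta\ge d$, (4.2) implies (4.3).** Write $\zeta=\zeta_\eta$ and $\varphi=(Y-\tilde Y+\zeta)^+$. Let $\mathcal A$ and $\tilde{\mathcal A}$ be the two functionals (2.3). Since $\varphi(t)=0$,

$$\Delta(Y)+\tilde\Delta(\tilde Y)\ge\mathcal A(Y)-\mathcal A(Y-\varphi)+\tilde{\mathcal A}(\tilde Y)-\tilde{\mathcal A}(\tilde Y+\varphi). \tag{4.4}$$

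We have $\dot\varphi=\dot Y-\dot{\tilde Y}-N\zeta$ a.e. on $\{\varphi>0\}$, and $\dot\varphi=0$ a.e. elsewhere. So the kinetic terms on the right of (4.4) equal

$$\begin{aligned}\int_t^Tw\dot\varphi\,(\dot Y-\dot{\tilde Y}-\dot\varphi)\,ds&=N\int_t^Tw\zeta\dot\varphi\,ds\\&=N(w\zeta\varphi)(T)+\int_t^TN(N+\rho)\,w\zeta\varphi\,ds.\end{aligned}$$

Where $\varphi>0$ we have $\tilde Y=Y-\varphi+\zeta$. By (4.2) and $d\le\zeta$, the running state costs contribute at time $s$

$$w\int_{Y-\varphi}^{Y}\Big[(F-q)(s,z)-(\tilde F-\tilde q)(s,z+\zeta)\Big]dz\ge-(L+k+2)\,w\zeta\varphi.$$

In the same way, the terminal costs contribute at least $-(L+1)(w\zeta\varphi)(T)$. By the choice of $N$, the right side of (4.4) is at least $\int w\zeta\varphi\,d\mu$. This proves (4.3).

**Step 2. Lowering $\eta$.** Fix $\eta_*>0$ with $\eta_*\ge d+2(k\alpha/w_0)^{1/2}$. Suppose that (4.2) holds for some $\eta\ge\eta_*$, and let $\eta_*\le\eta_1\le\eta$. Fix $(t,x)$ and put $h=\zeta_\eta(t)-\zeta_{\eta_1}(t)$.

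Choose independent paths $Z$ and $\tilde Z$ that represent $q(t,x)$ and $\tilde q(t,x+\zeta_{\eta_1}(t))$ as in (4.1). The path $\tilde Z+h$ starts from $x+\zeta_\eta(t)$. The state costs are Lipschitz, so $\mathbb E\,\tilde\Delta(\tilde Z+h)\le\alpha+C'h$, where $C'$ depends also on $\|\tilde q\|_\infty$.

By (2.6) and the nonnegativity of $\nu_t$,

$$\begin{aligned}m_t(Z)-m_t(\tilde Z)&=\int\Big[(Z-\tilde Z-h+\zeta_\eta)(r)+\zeta_\eta(t)-\zeta_\eta(r)\Big]\nu_t(dr)\\&\le k\int_{[t,T]}(Z-\tilde Z-h+\zeta_\eta)^+\,d\mu+k\zeta_\eta(t).\end{aligned}$$

Take expectations and apply Step 1 to $Z$ and $\tilde Z+h$. This gives

$$q(t,x)-\tilde q\big(t,x+\zeta_{\eta_1}(t)\big)\le k\zeta_{\eta_1}(t)+\frac{2k\alpha}{w_0\eta_*}+k\Big(1+\frac{C'}{w_0\eta_*}\Big)h.$$

The second term is at most $\eta_*/2$. Since $h\le(\eta-\eta_1)e^{NT}$, the third is at most $\eta_*/2$ whenever $\eta-\eta_1\le h_*$, for some $h_*>0$ independent of $\eta,t,x$. As $\eta_*\le\zeta_{\eta_1}(t)$, inequality (4.2) then holds for $\eta_1$.

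Finally, (4.2) holds for all large $\eta$, because $q$ and $\tilde q$ are bounded. Finitely many steps of size at most $h_*$ bring us to $\eta_*$. $\square$

**Theorem 4.2.** Let $[H]$ and $[M]$ hold, and let $n=1$. Then:

1) Problem (TIP) has a corrector $Q$. Any other corrector $\tilde Q$ satisfies $\tilde Q(s,\cdot)=Q(s,\cdot)$ for a.e. $s$.

2) Call the minimizers of $\mathcal A_t^Q$ the *selected trajectories*. They are equilibrium trajectories, and they all follow one equilibrium feedback. Selected trajectories from $(t,x)$ and $(t,x')$ with $x<x'$ are strictly ordered on $[t,T]$. For each $t$, the selected trajectory $Y^{t,x}$ is unique for all but countably many $x$.

3) For every $(t,x)$, the distance in $C([t,T])\times L^2(t,T)$ from $(X^\varepsilon,u^\varepsilon)$ to the set of selected pairs $(Y,\dot Y)$ tends to zero in probability as $\varepsilon\to0$. Moreover, for every $t$ and $R>0$,

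$$\int_{-R}^R\mathbb E\int_t^T\big|X^{\varepsilon,t,x}(s)-Y^{t,x}(s)\big|\,ds\,dx\le C(1+R)\sqrt\varepsilon. \tag{4.5}$$

4) Let $(\tilde f,\tilde g)$ and $d>0$ be as in Proposition 4.1, and put $h=e^{NT}d$. Then all selected trajectories of the two problems satisfy

$$\tilde Y^{t,x-h}\le Y^{t,x}\le\tilde Y^{t,x+h}.$$

*Proof.* **Step 1. The limit of $q^\varepsilon$.** Fix $t$ and $x<x'$. For all small $\varepsilon$ and $\varepsilon'$, Proposition 4.1 with $\zeta_\eta(t)=x'-x$ gives

$$q^\varepsilon(t,x)+(k+1)x\le q^{\varepsilon'}(t,x')+(k+1)x'.$$

Consider the intervals between the lower and upper limits of $q^\varepsilon(t,x)+(k+1)x$ as $\varepsilon\to0$. For distinct $x$ they have disjoint interiors. Hence $q^\varepsilon(t,x)$ converges for all but countably many $x$.

Define $q=\limsup_{j\to\infty}q^{1/j}$. By dominated convergence, $\mathcal A_t^{Q^\varepsilon}\to\mathcal A_t^Q$ uniformly on sets of paths that are bounded in the supremum norm. In particular, $\limsup_{\varepsilon\to0}V^{Q^\varepsilon}(t,x)\le V^Q(t,x)$. Since $|\dot Z^\varepsilon|\le C_0$, Proposition 3.4 yields $\mathbb E\,\Delta^Q(Z^\varepsilon)\to0$.

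Any minimizing sequence of $\mathcal A_t^Q$ has a subsequence that converges to a minimizer, weakly in $H^1$ and uniformly. Its kinetic energies then converge, so the convergence is strong in $H^1$. Consequently the set of minimizers from $(t,x)$ is compact, and

$$\operatorname{dist}_{H^1}\big(Z^\varepsilon,\{\text{minimizers from }(t,x)\}\big)\to0\quad\text{in probability}. \tag{4.6}$$

It follows that $q(t,x)$ lies between the least and greatest values of $m_t$ on this set. Randomizing between two minimizers shows that $q$ is $0$-consistent.

**Step 2. $Q$ is a corrector.** Apply Proposition 4.1 with $\tilde q=q$ and $\alpha=d=0$. It shows that $q(s,y)+(k+1)y$ is nondecreasing in $y$.

Let $Y$ be a minimizer from $(s,y)$. Changing the single value $q(s,y)$ to $m_s(Y)$ preserves $0$-consistency, and hence this monotonicity. Therefore

$$q(s,y-)\le m_s(Y)\le q(s,y+). \tag{4.7}$$

Now let $Y$ be a minimizer from $(t,x)$, and put $\varphi(s)=s-t$. Then

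$$\begin{aligned}0&\le\lim_{h\searrow0}\frac{\mathcal A_t^Q(Y+h\varphi)+\mathcal A_t^Q(Y-h\varphi)-2\mathcal A_t^Q(Y)}h\\&=-\int_t^Tw\varphi\,\big[q(s,Y(s)+)-q(s,Y(s)-)\big]\,ds.\end{aligned}$$

The bracket is nonnegative, so it vanishes for a.e. $s$. Every tail of $Y$ is a minimizer. By (4.7), for a.e. $s$ the function $Q(s,\cdot)$ is thus differentiable at $Y(s)$, with derivative $m_s(Y)$. The Euler–Lagrange equation therefore holds and reads

$$\frac d{ds}(w\dot Y)=w\big(F(s,Y)-m_s(Y)\big),\qquad\dot Y(T)=-G(Y(T)).$$

Its right side is continuous, so $Y$ is a $C^2$ solution of (3.2).

**Step 3. Uniqueness of the corrector.** Let $\tilde Q$ be a corrector, and let $Y$ minimize $\mathcal A_t^{\tilde Q}$. Take $0\le\varphi\in C_c^\infty(t,T)$ and $h>0$. Minimality and (3.2) give

$$0\le\int_t^Tw\Big[\pm m_s(Y)\varphi-\frac{\tilde Q(s,Y\pm h\varphi)-\tilde Q(s,Y)}h\Big]ds+O(h).$$

Apply Fatou's lemma. For a.e. $s$, the number $m_s(Y)$ is at least the lower right Dini derivative of $\tilde Q(s,\cdot)$ at $Y(s)$, and at most the upper left one. So for a.e. $s$, the derivative $\tilde Q_y(s,Y(s))$ equals $m_s(Y)$ if it exists.

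Consider the Borel set of all $(s,\xi)\in\mathcal M^{\tilde Q}$ at which $\tilde Q_y(s,Y(s;\xi))$ exists and differs from $m_s(Y(\cdot;\xi))$. We have shown that its section for each fixed $\xi$ is null. Hence the set is null in the plane, and so is its image under the Lipschitz map $(s,\xi)\mapsto(s,Y(s;\xi))$. Since $\tilde Q_y$ exists a.e., it follows that $\tilde Q_y=\tilde q$ a.e., where

$$\tilde q(s,y)=\max\big\{m_s(Y(\cdot;\xi)):(s,\xi)\in\mathcal M^{\tilde Q},\ Y(s;\xi)=y\big\}.$$

The function $\tilde q$ is bounded and upper semicontinuous. Its primitive defines the same functionals as $\tilde Q$, so it is $0$-consistent. Apply (4.2) in both directions and let $\eta\to0$. We find that $\tilde q(s,y)=q(s,y)$ at every continuity point of $q(s,\cdot)$. This proves 1).

**Step 4. Order and stability.** For two minimizers, the right side of (4.3) vanishes. Thus $Y\le\tilde Y-\zeta_\eta$ whenever $\tilde Y(t)=Y(t)+\zeta_\eta(t)$ with $\eta>0$ and $\eta\ge d$. This proves 4), and for $d=0$ it gives the strict ordering.

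By the ordering, for each rational $s$ there are at most countably many $x$ whose selected trajectories disagree at time $s$. Together with Proposition 3.2, this proves 2).

**Step 5. Convergence.** The first claim in 3) follows from (4.6), since $X^\varepsilon-Z^\varepsilon=\varepsilon\int_t^\cdot\sigma\,dW$.

For the rate, take $\eta=C\sqrt\varepsilon$ large enough for Proposition 4.1, and put $h=\zeta_\eta(t)$. Apply (4.3) to the pairs $(q^\varepsilon,q)$ and $(q,q^\varepsilon)$. We obtain

$$\mathbb E\int_t^T\Big[(Z^\varepsilon-Y^{t,x+h})^++(Y^{t,x-h}-Z^\varepsilon)^+\Big]ds\le\frac{C\varepsilon}\eta\le C\sqrt\varepsilon.$$

Since $Y^{t,x-h}\le Y^{t,x}\le Y^{t,x+h}$,

$$\mathbb E\int_t^T|X^\varepsilon-Y^{t,x}|\,ds\le C\sqrt\varepsilon+\int_t^T\big(Y^{t,x+h}-Y^{t,x-h}\big)\,ds.$$

Because $|Y^{t,x}(s)-x|\le C_0T$, the integral of $Y^{t,x+h}(s)-Y^{t,x-h}(s)$ over $|x|\le R$ is at most $4h(R+C_0T)$. This proves (4.5). $\square$

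**Remark 4.3.** Dynamic programming for (2.3) gives $a=-V^Q_x/w$ a.e. Differentiating the Hamilton–Jacobi equation in $x$ shows that, in the sense of distributions,

$$a_t+\big(\tfrac12a^2\big)_x-\rho a+\int_{(t,T]}\big(Y^{t,x}(r)-x\big)\,\nu_t(dr)=F,\qquad a(T,\cdot)=-G.$$

This nonlocal Burgers equation is the nonlinear counterpart of the Riccati equation (4.17) in [13]. If $\lambda$ is time consistent, then $Q=0$ and the selected trajectories are exactly the optimal ones.

## 5. Necessity and classification

Both counterexamples rest on the same obstruction.

**Proposition 5.1.** Let $[H]$ hold, with $F_y$ and $G_y$ continuous, and let $0\le t_0<t_1<T$. Suppose that $Y(t_0;\cdot)$ is injective. Suppose also that $Y_\xi(t_1;\cdot)$ is invertible at two points $\xi_1,\xi_2$ with

$$Y(t_1;\xi_1)=Y(t_1;\xi_2),\qquad\dot Y(t_1;\xi_1)\ne\dot Y(t_1;\xi_2).$$

Then Problem (TIP) has no equilibrium feedback.

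*Proof.* Each $Y(\cdot;\xi)$ is the only equilibrium trajectory from $(t_0,Y(t_0;\xi))$. A feedback would therefore satisfy $a(s,Y(s;\xi))=\dot Y(s;\xi)$ for a.e. $(s,\xi)$ with $s>t_0$. The map $(s,\xi)\mapsto(s,Y(s;\xi))$ is a local diffeomorphism at $(t_1,\xi_1)$ and at $(t_1,\xi_2)$. Near their common image, $a$ would agree a.e. with two continuous functions that differ at that point. This is impossible. $\square$

**Proposition 5.2.** Let $n=1$, let $[H]$ 1) hold, and suppose that $[M]$ fails. Then there are $f,g$ satisfying $[H]$ 2) and a time $t_0$ with the following properties.

1) The equilibrium of (TIP) from $(t_0,x)$ is unique for every $x$, but there is no equilibrium feedback.

2) For all $x$ in a nonempty open interval, the trajectories $X^\varepsilon$ from $(t_0,x)$ do not converge in law to this equilibrium along any sequence $\varepsilon\to0$.

*Proof.* By continuity, there is $\bar t\in(0,T)$ for which $\nu_{\bar t}$ is not a nonnegative measure. Choose a smooth $\psi\ge0$ that vanishes near $\bar t$ and satisfies $m_{\bar t}(\psi)=-2$. For small $h>0$, put

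$$P(t)=\psi(t)+3h^2+4h(t-\bar t),\qquad t\in[\bar t,T].$$

Extend $P$ to a $C^1$ function on $[0,T]$ by solving $\mathcal LP=0$ on $[0,\bar t)$. On $[\bar t-4h,\bar t)$ we have $\dot P=O(h)$ and $m_t(P)=-2+O(h)$. Hence $\ddot P=2+O(h)$ there, and

$$P(\bar t-\theta h)=h^2(\theta-1)(\theta-3)+O(h^3),\qquad0\le\theta\le4.$$

Fix a small $h$ and put $t_0=\bar t-4h$. Then $P>0$ on $\{t_0\}\cup[\bar t,T]$, while $P(\bar t-2h)<0$.

To remove the jump of $\mathcal LP$ at $\bar t$, multiply it by a continuous cutoff on a short interval to the right of $\bar t$. Solve again for $P$ with the same $P(T)$ and $\dot P(T)$. By Gronwall's inequality, the strict inequalities persist if the interval is short enough. Now $\mathcal LP$ is continuous and vanishes on $[0,\bar t]$. Choose $t_1\in(t_0,\bar t)$ with $P(t_1)<0$ and $\dot P(t_1)\ne0$.

Define

$$y(t;z)=z+(P(t)-1)\tanh z,\qquad z\in\mathbb R.$$

For $t\in\{t_0\}\cup[\bar t,T]$ we have $y_z\ge\min\{1,P(t)\}>0$, so $y(t;\cdot)$ is a diffeomorphism of $\mathbb R$. Set $F=0$ for $t\le\bar t$, and define

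$$F(t,y(t;z))=\mathcal LP(t)\tanh z\quad(t\ge\bar t),\qquad G(y(T;z))=-\dot P(T)\tanh z.$$

These functions are odd in the state, bounded and continuous, with bounded continuous derivatives in the state. Let $f$ and $g$ be their primitives vanishing at $0$.

Since $\mathcal L$ annihilates constants, each $y(\cdot;z)$ solves (3.2). Their terminal values cover $\mathbb R$, so they are all the solutions. This gives uniqueness from time $t_0$.

As $P(t_1)<0$, the function $y(t_1;\cdot)$ has simple zeros at $0$ and at some $z_1>0$, and is negative between them. The corresponding velocities are $0$ and $\dot P(t_1)\tanh z_1\ne0$. Proposition 5.1 gives 1).

For 2), uniqueness in Proposition 3.3 shows that $a^\varepsilon$ is odd in $x$. So $-X^{\varepsilon,t_0,-x}$ has the law of $X^{\varepsilon,t_0,x}$. For $x>0$, pathwise uniqueness gives $X^{\varepsilon,t_0,x}\ge X^{\varepsilon,t_0,-x}$. Hence

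$$\mathbb E\,X^{\varepsilon,t_0,x}(t_1)\ge0\qquad\text{for all }x>0\text{ and }\varepsilon\in(0,1].$$

For $0<x<y(t_0;z_1)$, however, the deterministic equilibrium is negative at $t_1$. The variables $X^\varepsilon(t_1)$ are uniformly integrable, so 2) follows. $\square$

In higher dimension the mechanism is different. It starts from the asymmetry of the Riccati matrix pointed out in [13].

**Proposition 5.3.** Let $n\ge2$, let $[H]$ 1) hold, and suppose that $\lambda$ is not time consistent. Then there is a smooth $f$, compactly supported in $y$, such that Problem (TIP) with $g=0$ has no equilibrium feedback.

*Proof.* It suffices to verify the hypotheses of Proposition 5.1 for $n=2$ and then add coordinates, which we do at the end. For a finite measure $c$ with values in the symmetric matrices, consider the linear version of (3.3),

$$J(t)=I+\int_{(t,T]}\Lambda(t,s)\,c(ds)\,J(s). \tag{5.1}$$

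**Step 1. Creating a skew part.** There are $0<s_3<s_2<s_1<T$ such that

$$\gamma:=\int_{s_3}^{s_2}\big[\lambda(s_3,s_2)\lambda(r,s_1)-\lambda(s_3,s_1)\lambda(r,s_2)\big]\,dr\ne0.$$

Otherwise the ratio $\int_t^{s_2}\lambda(r,s_1)\,dr\big/\int_t^{s_2}\lambda(r,s_2)\,dr$ would be constant in $t$, with value $\lambda(s_2,s_1)$. Differentiating would give $\lambda(t,s_1)=\lambda(t,s_2)\lambda(s_2,s_1)$ for all such triples, contrary to the assumption.

Put

$$S_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad S_0=S_2S_1=\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$

and take $c=\beta S_1\delta_{s_1}+\beta S_2\delta_{s_2}$. For $t<s_2$,

$$J(t)=I+\beta\Lambda(t,s_1)S_1+\beta\Lambda(t,s_2)S_2\big(I+\beta\Lambda(s_2,s_1)S_1\big).$$

Expanding in $\beta$ and using $S_1S_2=-S_0$, we find

$$\dot J(s_3)J(s_3)^{-1}=\Sigma+\omega S_0,\qquad\Sigma=\Sigma^\top,\qquad\omega=\gamma\beta^2+O(\beta^3).$$

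Fix $\beta_0>0$ so small that $\omega\ne0$ at $\beta_0$, and $\det J>0$ on $[0,T]$ for all $0\le\beta\le\beta_0$.

**Step 2. A path of linear problems.** We construct $0<t_0<t_1<s_3$ and a path $(c_\theta)_{0\le\theta\le1}$, with $c_0=0$, whose solutions $J_\theta$ satisfy:

(a) $J_\theta(t)$ is invertible for all $\theta$ and all $t\in\{t_0\}\cup[s_3,T]$;

(b) for each $\theta$, the matrices $J_\theta(t_1)$ and $\dot J_\theta(t_1)$ have no common nonzero null vector;

(c) $\det J_1(t_1)<0$.

First increase $\beta$ from $0$ to $\beta_0$. Then add the atom $(\Sigma-U)\delta_{s_3}$, where $U$ is symmetric. This does not change $J$ on $[s_3,T]$. For $t<s_3$ and $\tau=\Lambda(t,s_3)$,

$$J(t)J(s_3)^{-1}=I-\tau(U+\omega S_0)+O(\tau^2),\qquad\dot J(t)J(s_3)^{-1}=\lambda(t,s_3)U+O(1), \tag{5.2}$$

and the error terms do not depend on $U$. For a small $\tau_1>0$, let $t_1$ and $t_0$ correspond to $\tau=\tau_1$ and $\tau=2\tau_1$. Move $U$ along the three segments

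$$\Sigma\ \longrightarrow\ 0\ \longrightarrow\ \tau_1^{-1}I\ \longrightarrow\ \tau_1^{-1}I+2|\omega|S_1.$$

On the first segment, the first matrix in (5.2) is $I+O(\tau_1)$ at both times.

On the second segment, its leading part is a rotation multiplied by a number of modulus at least $\tau|\omega|$. So it is invertible at both times.

On the third segment, it equals $-I+O(\tau_1)$ at $t_0$, and $\dot J(t_1)$ is invertible. At the endpoint,

$$\det\big(J(t_1)J(s_3)^{-1}\big)=\tau_1^2\det\big(2|\omega|S_1+\omega S_0\big)+O(\tau_1^3)=-3\omega^2\tau_1^2+O(\tau_1^3).$$

Thus (a)–(c) hold for small $\tau_1$.

Replace each Dirac mass by a smooth probability density on a short interval to its right. By Gronwall's inequality and the Arzelà–Ascoli theorem, $J_\theta$ and $\dot J_\theta(t_1)$ converge, uniformly in $\theta$, as these intervals shrink. So (a)–(c) persist. After reparametrizing the path, we may assume that $c_\theta(s)$ is a smooth function of $(\theta,s)$ that vanishes for $s\le s_3$.

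**Step 3. A nonlinear problem.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put

$$\theta_j(y)=\chi(j^{-1}\log|y|),\qquad f_j(s,y)=\tfrac12\langle c_{\theta_j(y)}(s)y,y\rangle,$$

with $\theta_j(0)=1$. Each $f_j$ is smooth and compactly supported in $y$. Uniformly in $(s,y)$,

$$F_j=c_{\theta_j(y)}y+O(|y|/j),\qquad\partial_yF_j=c_{\theta_j(y)}+O(1/j). \tag{5.3}$$

Let $Y_j(\cdot;\xi)$ be the corresponding solutions of (3.3). For small $\xi$ we have $Y_j(\cdot;\xi)=J_1\xi$.

Suppose that $\xi_j\ne0$, $\theta_j(\xi_j)\to\theta$ and $\xi_j/|\xi_j|\to v$, possibly along a subsequence. We claim that

$$Y_j(\cdot;\xi_j)/|\xi_j|\to J_\theta v\ \text{ in }C^1,\qquad\partial_\xi Y_j(\cdot;\xi_j)\to J_\theta\ \text{ uniformly}. \tag{5.4}$$

By Gronwall's inequality, the first sequence is bounded in $C^2$. Let $P$ be a limit point in $C^1$. Wherever $P(s)\ne0$, we have $\theta_j(Y_j(s;\xi_j))\to\theta$. By (5.3), $P=J_\theta v$ on any interval $(t,T]$ on which $P$ does not vanish. By (a) and continuity, $P$ does not vanish on $[s_3,T]$. Since $F_j=0$ before $s_3$, it follows that $P=J_\theta v$ on $[0,T]$. Moreover, $\partial_yF_j(s,Y_j(s;\xi_j))\to c_\theta(s)$ boundedly, which gives the second limit.

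By (5.4), (a), (b) and compactness, we can fix $j$ so that $Y=Y_j$ satisfies

$$\det Y_\xi(t_0;\xi)\ne0\ \text{ for all }\xi,\qquad(Y,\dot Y)(t_1;\xi)\ne0\ \text{ for }\xi\ne0. \tag{5.5}$$

Each map $Y(t;\cdot)$ is at bounded distance from the identity, so it is proper and has degree one. The proper local diffeomorphism $Y(t_0;\cdot)$ is a covering map of Euclidean space, and hence is injective.

By Sard's theorem, choose regular values $y_i\to0$ of $Y(t_1;\cdot)$. By (c), the preimage $\xi_i=J_1(t_1)^{-1}y_i$ has negative Jacobian. Since the degree is one, there is another preimage $\xi_i'$. These points are bounded, and they stay away from $0$ because $Y(t_1;\cdot)$ is injective near $0$.

Along a subsequence, $\xi_i'\to\xi'\ne0$ and $Y(t_1;\xi')=0$. By (5.5), $\dot Y(t_1;\xi')\ne0$, whereas $\dot Y(t_1;\xi_i)\to0$. So Proposition 5.1 applies to $\xi_i$ and $\xi_i'$ for large $i$.

For $n>2$, extend $c_\theta$ by a zero block. Then $J_\theta$ is extended by an identity block, so (a)–(c) still hold, and Step 3 applies without change. $\square$

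We can now state the classification.

**Theorem 5.4.** Let $[H]$ 1) hold. Consider the following statements, each required for all $f,g$ satisfying $[H]$ 2).

(i) Problem (TIP) has a corrector.

(ii) Problem (TIP) has an equilibrium feedback.

(iii) (For $n=1$.) For every $(t,x)$, the uniform distance from $X^\varepsilon$ to the set of equilibrium trajectories of (TIP) tends to zero in probability as $\varepsilon\to0$.

If $n=1$, each of (i), (ii) and (iii) is equivalent to $[M]$. If $n\ge2$, each of (i) and (ii) is equivalent to the time consistency of $\lambda$.

*Proof.* Proposition 3.2 shows that (i) implies (ii). For $n=1$, Theorem 4.2 shows that $[M]$ implies (i) and (iii). Proposition 5.2 shows that (ii) and (iii) both fail without $[M]$.

Let $n\ge2$. If $\lambda$ is time consistent, then $\kappa\equiv0$ and (3.2) is the Euler–Lagrange equation of $\mathcal A_t^0$. So $Q=0$ is a corrector. Otherwise (ii) fails by Proposition 5.3. $\square$

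## 6. Hyperbolic discounting

As an application, let $\lambda(t,s)=\ell(s-t)$, where

$$\ell(\tau)=\int_{[0,\infty)}e^{-b\tau}\,\pi(db) \tag{6.1}$$

and $\pi$ is a probability measure with a finite third moment. This class contains all finite mixtures of exponentials. Gamma distributions give the generalized hyperbolic functions $(1+p\tau)^{-\gamma}$, with $p,\gamma>0$, of Loewenstein and Prelec [21].

**Proposition 6.1.** Every discount function of the form (6.1) satisfies $[M]$ on every horizon.

*Proof.* We use Mori's projection argument [22]. First let $\pi$ have finite support. On $L^2(\pi)$, let $S$ be multiplication by $b$, and let $\Pi$ be the orthogonal projection onto $1^\perp$. Put $v=\Pi S1$ and $\hat S=\Pi S\Pi$. Note that $\hat S\ge0$ and $\rho=\langle1,S1\rangle$.

Write $e^{-\tau S}1=\ell(\tau)1+z(\tau)$ with $z(\tau)\perp1$. Then

$$\ell'=-\rho\ell-\langle v,z\rangle,\qquad z'=-\ell v-\hat Sz,\qquad z(0)=0.$$

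Eliminating $z$ gives (2.4) with

$$\kappa(t,r)=\big\langle v,e^{-(r-t)\hat S}v\big\rangle.$$

This is nonnegative and nonincreasing in $r$.

For general $\pi$, choose finitely supported measures whose transforms converge to $\ell$ in $C^2([0,T])$. By (2.5) and Gronwall's inequality, their memory kernels converge uniformly to $\kappa$. So $[M]$ passes to the limit. $\square$

A decreasing discount rate alone does not imply $[M]$. If $\ell(\tau)=\exp(-\int_0^\tau b)$, then (2.5) gives

$$\kappa(t,t)=-b'(0),\qquad\kappa_s(t,t)=b(0)b'(0)-b''(0).$$

For the decreasing rate $b(\tau)=(1+\tau^2)^{-1}$, we get $\kappa_s(t,t)=2$. Hence Proposition 5.2 applies to this discount function on every horizon.

Finally, the selection theorem extends to linear dynamics with depreciation.

**Corollary 6.2.** Consider the scalar system

$$dY=(AY+Bu)\,ds+\varepsilon\,dW$$

with constants $A\le0$ and $B\ne0$. Let the cost be (2.2), with $\lambda(t,s)=\ell(s-t)$ as in (6.1) and with $f,g$ satisfying $[H]$ 2). Then, on every finite horizon, the deterministic problem has an equilibrium feedback $a$ with the following property. For each $t$ and all but countably many $x$, the unique noisy equilibrium pair converges in probability in $C\times L^2$, as $\varepsilon\to0$, to a deterministic equilibrium pair $(\bar Y,\bar u)$ satisfying

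$$\bar u(s)=a(s,\bar Y(s))\qquad\text{for a.e. }s\in[t,T].$$

*Proof.* Use the state $e^{-As}Y$ and the control $e^{-As}Bu$. Multiply the cost at time $t$ by $\beta(t)=B^2e^{-2At}$, which does not change the equilibria. We obtain Problem (TIP)$_\varepsilon$ with $\sigma(s)=e^{-As}$, the discount function $\beta(t)\lambda(t,s)/\beta(s)$, and the state costs $\beta(s)f(s,e^{As}y)$ and $\beta(T)g(e^{AT}y)$.

By (2.4), its memory kernel is $\beta(t)\kappa(t,r)/\beta(r)$. Since $\beta$ is nondecreasing, Proposition 6.1 shows that $[M]$ holds. The conclusion follows from Proposition 3.3 and Theorem 4.2. $\square$
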